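# On the Price of a Supermajority in Agnostic PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A majority vote of hypotheses from a class can learn faster than any rule that must return a single hypothesis. We ask how much of this advantage survives when the vote has to be nearly unanimous. The *$\alpha$-error* of a committee is the probability that at least an $\alpha$-fraction of its members err on a new example. Asilis, Høgsgaard, and Velegkas (NeurIPS '25) bound this quantity at $\alpha=11/243$ as a step in their analysis of the small error regime.

We determine its minimax rate for all $\alpha\le 1/2$. For VC dimension $d$, sample size $m$, and best-in-class error $\tau$, the optimal $\alpha$-error is
$$\tau+\Theta\left(\sqrt{\frac{\tau(d\psi+\ln(1/\delta))}{m}}+\frac{d\psi+\ln(1/\delta)}{m}\right),\qquad \psi=\min\left\{\frac1\alpha,\ \ln\frac{e}{\max\{\tau,d/m\}}\right\}.$$
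The price of agreement is thus linear in $1/\alpha$ until it reaches the price of proper learning. The main ingredient is a weak-type inequality: in the realizable case, a single learner has expected $\alpha$-error $O(d/(\alpha m))$ at every $\alpha$. We also show that the corresponding simultaneous guarantee is impossible under noise.

## 1 Introduction

In PAC learning, a learner receives $m$ independent examples from an unknown distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. It is compared with the best member of a hypothesis class $\mathcal H$ of VC dimension $d$, whose error we call $\tau$. The optimal error of an unrestricted learner is now known to be
$$\tau+\Theta\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m}\right).\tag{1}$$
The upper bound is due to Hanneke (2016) for $\tau=0$, to Asilis et al. (2025) for $\tau=O(d/m)$, and to Mathiasen et al. (2026) in general. A *proper* learner, which must return a member of $\mathcal H$, cannot attain (1). In the worst case it pays an extra logarithmic factor on $d$ (Bousquet et al., 2020; Hanneke et al., 2024).

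The usual way to avoid this factor is to let several members of $\mathcal H$ vote. The gain comes from their disagreement, since a unanimous committee is just one hypothesis. Yet one often wants the correct label to win by a wide margin. The learner of Asilis et al. (2025), for example, trusts a committee only when a $232/243$-fraction of it agrees. Their analysis therefore bounds
$$\mathcal L^\alpha_{\mathcal D}(Q)=\Pr_{(x,y)\sim\mathcal D}\big[\text{at least an $\alpha$-fraction of the hypotheses in $Q$ err on }(x,y)\big]$$
at $\alpha=11/243$. Reaching this threshold from $\alpha=0.49$ makes them replace a 3-way sample split by a 27-way split, and raises a constant in their recursion from 13 to several thousand. It is natural to wonder how much of that cost is unavoidable.

The threshold also has a meaning of its own. A prediction with dissent below $\alpha$ survives the corruption of a $(1/2-\alpha)$-fraction of the voters. Moreover, any $\lfloor1/\alpha\rfloor$ such predictions are jointly consistent with one member of $\mathcal H$, so $\alpha$ measures how close a vote is to being proper. We study two questions.

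**Problem 1.1.** *What is the best achievable $\alpha$-error, as a function of $\alpha,\tau,d,m$ and $\delta$?*

**Problem 1.2.** *Can one committee serve all thresholds $\alpha$ at once?*

### 1.1 Overview of Main Results

Throughout, $m\ge d\ge1$, and
$$\rho=\max\Big\{\tau,\frac dm\Big\},\qquad \psi=\min\Big\{\frac1\alpha,\ \ln\frac e\rho\Big\},\qquad \Gamma=\sqrt{\frac{\tau(d\psi+\ln(1/\delta))}{m}}+\frac{d\psi+\ln(1/\delta)}{m}.$$
Our first two theorems answer Problem 1.1.

**Theorem 1.3.** *For every class $\mathcal H$ of VC dimension at most $d$, every $\alpha\in(0,1/2]$ and every $\delta\in(0,1)$, there is a learner with the following guarantee. For every distribution $\mathcal D$, given $m$ examples, it returns a committee $Q$ from $\mathcal H$ such that, with probability at least $1-\delta$,*
$$\mathcal L^\alpha_{\mathcal D}(Q)\le\tau+O(\Gamma).$$
*The learner is not given $\tau$.*

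**Theorem 1.4.** *Let $\alpha\in(0,1/2]$, $\rho\le1/16$ and $e^{-m}\le\delta\le1/16$. There is a class of VC dimension at most $d$ such that every learner returning committees has a distribution, with best-in-class error exactly $\tau$, on which $\mathcal L^\alpha_{\mathcal D}(Q)\ge\tau+\Omega(\Gamma)$ with probability at least $\delta$.*

All hidden constants are universal. For constant $\alpha$ the rate is (1), and as $\alpha\to0$ it becomes the proper rate. The transition finishes early. Once the permitted dissent falls to about $1/\ln(1/\rho)$, a committee of any size is, in the worst case, no better than one empirical risk minimizer. The threshold affects neither the coefficient of $\tau$ nor the confidence term.

The upper bound rests on the following answer to Problem 1.2 in the realizable case.

**Theorem 1.5.** *For every class of VC dimension at most $d$ there is a learner, which is not given $\alpha$, whose committee satisfies*
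$$\mathbb E\,\mathcal L^\alpha_{\mathcal D}(Q)=O\Big(\frac{d}{\alpha m}\Big)\qquad\text{for every realizable }\mathcal D\text{ and every }\alpha\in(0,1].$$

Let $V$ be the fraction of voters that err on a test example. The mean of $V$ is the error of a randomized proper learner, so in the worst case it is $\Omega(d\ln(m/d)/m)$. Theorem 1.5 says that the weak $L^1$ norm $\sup_\alpha\alpha\Pr[V\ge\alpha]$ can still be $O(d/m)$. The logarithm in proper learning is exactly what one loses by integrating this tail.

With noise, the answer to Problem 1.2 changes.

**Corollary 1.6.** *There is no universal constant $C$ such that, for every class and sample size, a single learner satisfies*
$$\mathbb E\,\mathcal L^\alpha_{\mathcal D}(Q)\le\tau+C\Big(\sqrt{\frac{\tau d}{\alpha m}}+\frac{d}{\alpha m}\Big)\qquad\text{for all }\mathcal D\text{ and all }\alpha\in(0,1/2].$$

These results are statistical. Our learners return committees of polynomial size, but use exponentially many ERM calls to find them.

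### 1.2 Related Work

Optimal realizable learners based on voting include those of Hanneke (2016) and Larsen (2023), and the majority of three ERMs (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026). Hanneke et al. (2024) obtained (1) for most values of $\tau$. The learner of Mathiasen et al. (2026) attains it for all $\tau$ by orienting the Boolean cube, and does not return a committee.

Several works control votes at a general threshold. The closest is Lemma 3.1 of Rawal and Zhivotovskiy (2026), which builds on Aden-Ali et al. (2024). It gives realizable $\alpha$-error $O(d\ln(e/\alpha)/(\alpha m))$ for an idealized committee of infinitely many ERMs, each trained on its own $m$ examples. Theorem 1.5 removes the logarithm and uses $m$ examples in total.

Bousquet et al. (2020) use votes with dissent below $1/k$ to build proper learners, at a cost of order $k^2(d\ln k+\ln(1/\delta))/m$. Montasser (2026) proves leave-one-out bounds for bagging at a general threshold. In online learning, Hanneke et al. (2021) bound the number of rounds with dissent above $\alpha$ by $O(\ln(1/\alpha)/\alpha)$ times the Littlestone dimension. We are not aware of an earlier minimax rate in $\alpha$, even for $\tau=0$.

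Classical margin bounds (Schapire et al., 1998) address a different question: they assume a large margin on the sample and bound the error of the majority. The techniques we borrow are credited in Section 3.

## 2 Preliminaries

**Notation.** The letter $C$ denotes a universal constant that may change between occurrences. Constants with subscripts are fixed. For a sequence $S$ and a set $R$, we write $S\cap R$ for the subsequence of entries lying in $R$, counted with repetition. We assume that all relevant sets and maps are measurable.

**Learning Theory.** An example is a pair $z=(x,y)$. The *error set* of a hypothesis $h$ is $F_h=\{(x,y):h(x)\ne y\}$. The error sets of $\mathcal H$ have VC dimension at most $d$. By Sauer's lemma, the number of patterns they induce on $r$ examples is at most
$$\big(e(1+r/d)\big)^d.\tag{2}$$
We assume that a best hypothesis $h^*$ exists and write $F^*$ for its error set, so $\tau=\mathcal D(F^*)$. The distribution is *realizable* if $\tau=0$. We fix an arbitrary deterministic empirical risk minimizer, denoted ERM.

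A *committee* $Q$ is a finite nonempty multiset of members of $\mathcal H$. Let $\mathrm{avg}(Q)(z)$ be the fraction of its members that err on $z$. Then $\mathcal L^\alpha_{\mathcal D}(Q)=\mathcal D\{z:\mathrm{avg}(Q)(z)\ge\alpha\}$. For a committee of one, this is the ordinary error. Learners may be randomized. Our lower bound also holds, with the same proof, for weighted committees.

## 3 Proof Sketch

This section is informal. Complete proofs are in the appendices.

### 3.1 First Approach: Independent Voters

Suppose that $\tau=0$. The error sets of two independent ERMs overlap in mass $O(d/m)$. For a large committee of such voters, Markov's inequality then gives $\alpha$-error $O(d/(\alpha^2m))$. A finer argument gives $O(d\ln(1/\alpha)/(\alpha m))$.

To see why this approach stops there, take $d/(2\alpha)$ points, each of mass $\ln(1/\alpha)/(2m)$. A sample misses many of them. Suppose that ERM errs on $d$ of the missed points, chosen symmetrically. Every point then receives dissent about $2\alpha$, and their total mass has order $d\ln(1/\alpha)/(\alpha m)$.

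The difficulty is that all the dissent sits just above the threshold. If the voters instead formed $M$ blocs, each unanimous on these points, the affected mass would have order at most $Md\ln(1/\alpha)/m$. This is acceptable for $M$ well below $1/\alpha$. However, no single $M$ suits every $\alpha$, and forcing agreement in one region may create correlated errors in another.

### 3.2 Improved Approach: A Branching Committee

We use blocs within blocs, and choose the number of blocs at random.

1. Arrange part of the sample in pairs. Train one ERM for every way of choosing one example from each pair.
2. Partition these voters repeatedly. In round $i$, each cell finds the new points on which its error frequency is at least a threshold $\theta_i$. It then splits according to its voters' errors on held-out examples in that region.
3. Sample a tree of nested cells with $M_i$ nodes at depth $i$, where $\log_2M_i$ is uniform over a window of length $2^i$.
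4. Draw one voter at each leaf.

The partition in round $i$ has entropy $O(2^id)$. Consequently, the errors shared by most of a cell have mass $O(2^id/m)$. For any fixed $\alpha$, essentially only a constant number of the possible values of $M_i$ or $M_{i-1}$ turn these errors into dissent near $\alpha$. The random choice of scale therefore cancels the factor $2^i$. The remaining errors in the new region have mass at most $d/m$, by a one-inclusion argument. Finally, the thresholds decrease doubly exponentially, so only a constant number of rounds matter for each $\alpha$.

The overlap estimate we use is that of Rawal and Zhivotovskiy (2026). The paired sample resembles the supersample of Steinke and Zakynthinou (2020), and the one-inclusion step follows Haussler (1995). Conditioning until the remaining errors are spread out is an idea familiar from sunflower lemmas (Alweiss et al., 2021).

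### 3.3 Confidence, Noise, and the Lower Bound

To obtain high probability, we resample to get a leave-one-out bound, as in Asilis et al. (2024). We then apply the martingale argument of Aden-Ali et al. (2023).

To handle noise, we guess which examples $h^*$ gets wrong, delete them, and run the realizable learner. Enumerating such guesses is the idea behind the reduction of Hopkins et al. (2022). We guess in stages, using each committee to locate most of the noise in the next block of data. The few noisy examples it misses are removed by discarding whole chunks, a device from the stable compression analysis of Bousquet et al. (2020). A committee that misses many of them already beats $h^*$; Hanneke et al. (2024) exploit a related dichotomy. We select among the guesses by chaining.

For the lower bound, all true labels are $+1$, as in the proper lower bound of Hanneke et al. (2024). Our hypotheses err along root-to-leaf paths of binary trees, so a committee defines a unit flow in each tree. Either an entire path carries flow at least $\alpha$, or about $1/\alpha$ nodes do. When the depth is at most $1/(2\alpha)$, spreading the flow gains nothing, and the learner must identify a good path.

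## 4 Conclusion

Requiring a $(1-\alpha)$-supermajority multiplies the dimension in the optimal PAC rate by $1/\alpha$, up to the point where a single hypothesis does equally well. Two questions remain. The first is whether this rate can be attained with polynomially many ERM calls. The second, raised by Corollary 1.6, is which functions $\alpha\mapsto\mathcal L^\alpha_{\mathcal D}(Q)$ one committee can guarantee under noise.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? COLT, 2024.
- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. Annals of Mathematics, 2021.
- J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT, 2024.
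- J. Asilis, M. M. Høgsgaard, G. Velegkas. On agnostic PAC learning in the small error regime. NeurIPS, 2025.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.
- S. Hanneke, K. G. Larsen, N. Zhivotovskiy. Revisiting agnostic PAC learning. FOCS, 2024.
- S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT, 2021.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. JCTA, 1995.
- D. Haussler, N. Littlestone, M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.
- M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.
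- K. G. Larsen. Bagging is an optimal PAC learner. COLT, 2023.
- M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- D. Rawal, N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
- R. E. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. Annals of Statistics, 1998.
- T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

## A Preliminaries for Proof

We use three results from the literature.

**Lemma A.1** (Rawal and Zhivotovskiy, 2026, Proposition 2.2). *Let $\mathcal C$ be a family of sets of VC dimension at most $d$. Let $\Phi$ deterministically assign to each sequence $S$ of $r$ points a set $\Phi(S)\in\mathcal C$ containing none of them. For any distribution $P$, independent $S,T\sim P^r$, and integer $q\ge1$,*
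$$\mathbb E\big[P(\Phi(S)\cap\Phi(T))^q\big]\le\big(62400\,(d+q)/r\big)^q.$$

**Lemma A.2** (Haussler et al., 1994; Haussler, 1995). *Let $Y$ be a random vector supported on a subset of $\{0,1\}^r$ of VC dimension at most $d$. Let $q_i$ be the conditional probability that $Y_i=1$ given the other coordinates. Then $\sum_i\mathbb E\min\{q_i,1-q_i\}\le d$.*

Indeed, the one-inclusion rule guesses each coordinate from the others with at most $d$ mistakes on every vector, and the Bayes rule does no worse on average.

**Lemma A.3** (Hanneke et al., 2024, Theorem 1). *With probability at least $1-\delta$, ERM on $m$ examples has error at most*
$$\tau+O\left(\sqrt{\frac{\tau(d\ln(e/\tau)+\ln(1/\delta))}{m}}+\frac{d\ln(em/d)+\ln(1/\delta)}{m}\right).$$

Both $\ln(e/\tau)$ and $\ln(em/d)$ may be replaced here by $\ln(e/\rho)$. For $\tau\le d/m$, use $\tau\ln(e/\tau)\le(d/m)\ln(em/d)$. For $\tau>d/m$, use $(d/m)\ln(\tau m/d)\le\sqrt{\tau d/m}$.

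We also need some elementary concentration bounds.

**Lemma A.4.** *Let $u>0$. If $N$ is binomial, each of the inequalities*
$$N\le2\,\mathbb EN+u,\qquad \mathbb EN\le2N+2u\tag{3}$$
*fails with probability at most $e^{-u}$. Let $X$ take values in $\{-1,0,1\}$, let $0<\lambda\le1/4$, and let $\widehat{\mathbb E}$ denote the average over $m$ independent copies. Each of the following also fails with probability at most $e^{-u}$:*
$$\mathbb EX\le\widehat{\mathbb E}[X+\lambda X^2]+\frac{u}{\lambda m},\tag{4}$$
$$\widehat{\mathbb E}[X+\lambda X^2]\le\mathbb E[X+3\lambda X^2]+\frac u{\lambda m}.\tag{5}$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. For $|x|\le1/4$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+3x^2$. Apply the first pair to the Bernoulli summands and the second pair to $x=\lambda X$. Multiply the resulting exponential moments and use Markov's inequality. ∎

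Finally, recall the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^f$.

## B Analysis of the Branching Committee

In this section we prove Theorem 1.5. Let $\mathcal D$ be realizable. We may assume $m\ge3$, and we put $n=\lfloor m/3\rfloor$. Define
$$t_i=2^{2^i},\qquad\theta_i=t_i^{-10}.$$
Let $j(\alpha)$ be the number of indices $i\ge1$ with $t_i^{22}\le1/\alpha$, and let $K=j(1/n)+7$.

**Algorithm 1: The branching committee.**

1. Arrange $2n$ examples in pairs $A=((a_k^0,a_k^1))_{k\le n}$, and let $B$ consist of $n$ further examples. For $\sigma\in\{0,1\}^n$, let $h_\sigma=\mathrm{ERM}(a_1^{\sigma_1},\dots,a_n^{\sigma_n})$, with error set $F_\sigma$.

2. For each $\sigma$, define cells $U_0\supseteq\dots\supseteq U_K$ containing $\sigma$, starting from $U_0=\{0,1\}^n$. Write $p_i(z)$ for the fraction of $\sigma'\in U_i$ with $z\in F_{\sigma'}$. For $i=1,\dots,K$, put
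$$R_i=\{z:p_{i-1}(z)\ge\theta_i\}\setminus(R_1\cup\dots\cup R_{i-1}),$$
$$U_i=\{\sigma'\in U_{i-1}:F_{\sigma'}\text{ and }F_\sigma\text{ agree on }B\cap R_i\}.$$
As $\sigma$ varies, the cells $U_i$ form a partition $\Pi_i$ refining $\Pi_{i-1}$.

3. Put $M_0=1$. Independently for $i=1,\dots,K$, choose $\log_2M_i$ uniformly from $\{2^i,\dots,2^{i+1}-1\}$.

4. Grow a tree of depth $K$ whose root is labeled $U_0$. A node at depth $i-1$ labeled $U$ has $M_i/M_{i-1}$ children. Each child is labeled by the $\Pi_i$-cell of an independent uniform element of $U$.

5. At each leaf, independently draw a uniform $\sigma$ from its cell. Return the multiset of the resulting $h_\sigma$.

For $i\ge1$, the tree has $M_i\in[t_i,t_i^2)$ nodes at depth $i$. In particular, the committee has $O(n^{12})$ members. Along any fixed root-to-leaf path, the labels and the final draw have the law of $(U_0,\dots,U_K,\sigma)$ for a uniform $\sigma$.

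In what follows, $\sigma$ is uniform and $z\sim\mathcal D$ is an independent test example. We abbreviate $p_i=p_i(z)$. The *entry time* $\nu$ is the index $i$ with $z\in R_i$, or $\infty$ if there is none. Given $A,B,z$, the sequence $(p_i)$ is a martingale, and the events $\{\nu=i\}$ and $\{\nu>i\}$ are determined by $U_{i-1}$. On the event $\{\nu>i\}$ we have $p_{i-1}<\theta_i$.

**Lemma B.1.** *We have $\mathbb Ep_i^2\le C2^id/n$ for $0\le i\le K$. For $1\le i\le K$,*
$$\mathbb E\big[\mathbf 1\{\nu=i\}\min\{p_i,1-p_i\}\big]\le d/n.$$

We postpone the proof and first apply the lemma to the tree. Each leaf has its own entry time for $z$. Let $V_i$ be the fraction of all leaves that err on $z$ and have entry time $i$. Define $V_{>k}$ in the same way for entry times greater than $k$.

**Lemma B.2.** *For $1\le i\le K$, $2\le k\le K$ and $a\in(0,1]$:*

*(a) $\Pr[V_i>0]\le Ct_i^{22}d/n$.*

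*(b) $\Pr[V_i\ge a]\le Cd/(an)$.*

*(c) If $at_{k-1}\ge4$, then $\Pr[V_{>k}\ge a]\le Cd/n$.*

*Proof of Theorem 1.5.* The claim is trivial for $\alpha<1/n$. Otherwise put $j=j(\alpha)$, $k=j+7\le K$ and $a=\alpha/8$. Since $t_{j+1}^{22}>1/\alpha$ and $t_{j+1}\ge4$, we have $t_{k-1}=t_{j+1}^{32}\ge4^{10}/\alpha$. Thus part (c) applies.

If at least an $\alpha$-fraction of the leaves err, then either $V_i>0$ for some $i\le j$, or one of the eight quantities $V_{j+1},\dots,V_k,V_{>k}$ is at least $a$. We have $\sum_{1\le i\le j}t_i^{22}\le2/\alpha$. Lemma B.2 and a union bound therefore give probability at most $Cd/(\alpha n)$. ∎

*Proof of Lemma B.2.* **(a)** If $V_i>0$, some node at depth $i-1$ has entry time $i$. There are at most $t_i$ nodes at that depth. For each of them, the probability is
$$\Pr[\nu=i]\le\theta_i^{-2}\,\mathbb Ep_{i-1}^2\le Ct_i^{20}2^id/n.$$
The claim follows because $2^i\le t_i$.

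**(b)** Put $b=a/2$. Call a node at depth $i$ *marked* if it has $\nu=i$ and $p_i>1/2$. By Lemma B.1, the leaves below unmarked nodes contribute at most $d/n$ to $\mathbb EV_i$. Their contribution to $V_i$ therefore reaches $b$ with probability at most $d/(bn)$.

It remains to bound the probability that at least $bM_i$ nodes are marked. In that case one of the following events occurs:

- $E_1$: two marked nodes have different parents.
- $E_2$: some node at depth $i-1$ has at least $bM_i$ marked children.

Let $q=\Pr[\nu=i,\ p_i>1/2\mid A,B,z,U_{i-1}]$. Its law does not depend on $M_1,\dots,M_K$, and
$$\mathbb Eq\le4\,\mathbb Ep_i^2\le C2^id/n.\tag{6}$$

The event $E_1$ requires $i\ge2$. Condition on $A,B,z$, on $M_1,\dots,M_K$, and on the labels down to depth $i-2$. Two nodes at depth $i$ with different parents are then marked independently. A node can be marked only if its grandparent has $p_{i-2}<\theta_{i-1}$. By the martingale property and Markov's inequality, each node is thus marked with conditional probability at most $2\theta_{i-1}=2t_i^{-5}$. There are at most $t_i^4$ pairs, so
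$$\Pr[E_1]\le t_i^4\cdot2t_i^{-5}\cdot\mathbb Eq\le Cd/n.$$

For $E_2$, write $M=M_{i-1}$ and $M'=M_i$. A union bound gives $\Pr[E_2]\le\mathbb E\,g(q,M,M')$, where
$$g(q,M,M')=M\Pr[N\ge bM'],\qquad N\sim\mathrm{Bin}(M'/M,\,q).$$
Fix $q>0$, since $g$ vanishes when $q=0$. If $bM'\le1$, then $g\le M\,\mathbb EN=M'q$. If $bM'>1$, then $N\ge bM'$ forces $N\ge2$, and hence $N(N-1)\ge(bM')^2/2$. Since $\mathbb E[N(N-1)]\le(M'q/M)^2$, this has probability at most $\min\{1,2(q/(bM))^2\}$. In both cases,
$$g(q,M,M')\le\frac qb\left(bM'\,\mathbf 1\{bM'\le1\}+\min\Big\{\frac{bM}q,\frac{2q}{bM}\Big\}\right).$$
The first term in parentheses sums to at most $2$ over all powers of two $M'$. The second sums to at most $6$ over all powers of two $M$. Now $M'$ is uniform on $2^i$ values and $M$ is uniform on $2^{i-1}$ values, also when $i=1$. Averaging over them and using (6),
$$\Pr[E_2]\le\frac{14}{2^ib}\,\mathbb Eq\le\frac{Cd}{an}.$$

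**(c)** Condition on $A,B,z$, on $M_1,\dots,M_K$, and on the labels down to depth $k-1$. Put $M=M_{k-1}$, so $aM\ge4$. For a node $v$ at depth $k-1$, let $Y_v$ be the fraction of leaves below $v$ that err if $v$ has $\nu>k$, and let $Y_v=0$ otherwise. These variables are independent and lie in $[0,1]$. The mean $\mu_v$ of $Y_v$ is at most $\theta_k$, and at most the value of $p_{k-1}$ at $v$.

If $V_{>k}\ge a$, then $s=\sum_vY_v\ge aM\ge4$. The sum of $Y_uY_vY_w$ over ordered triples of distinct nodes is then at least $s(s-1)(s-2)\ge\frac38(aM)^3$. The conditional expectation of this sum is at most $(\sum_v\mu_v)^3\le M^2\theta_k\sum_v\mu_v^2$. Applying Markov's inequality and removing the conditioning,
$$\Pr[V_{>k}\ge a]\le\frac{8\theta_k}{3a^3}\,\mathbb Ep_{k-1}^2\le Ct_k^{-10}t_{k-1}^3\,2^k\,\frac dn\le\frac{Cd}n.\qquad∎$$

The proof of Lemma B.1 uses two further lemmas. The first bounds the errors shared within a cell by the entropy of the partition. Here $H(\Pi)$ is the entropy, in nats, of the cell containing a uniform $\sigma$.

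**Lemma B.3.** *There is a universal $c_0\in(0,1/8]$ with the following property. Let $\Pi$ be any partition of $\{0,1\}^n$, possibly depending on the training data. Let $p(z)$ be the fraction of $\sigma'$ in the cell of $\sigma$ with $z\in F_{\sigma'}$. Then*
$$\mathbb E\,p(z)^2\le\frac{\mathbb EH(\Pi)+3d}{c_0n}.$$

*Proof.* Write $Y_{\sigma\sigma'}=\mathcal D(F_\sigma\cap F_{\sigma'})$. Fix $\sigma,\sigma'$ that differ in $r\ge n/4$ coordinates, and condition on the examples they share. Then $F_\sigma$ and $F_{\sigma'}$ are the outputs of one deterministic rule on two independent samples of size $r$. On the space of examples labeled by $h^*$, this rule returns an error set avoiding its input, so Lemma A.1 applies. Take $c_0=1/(8e\cdot62400)$. Using $(d+q)^q/q!\le e^{d+q}$,
$$\mathbb E_A\,e^{c_0nY_{\sigma\sigma'}}\le\sum_{q\ge0}\frac{(d+q)^q}{(2e)^q\,q!}\le2e^d.$$
Two independent uniform strings differ in fewer than $n/4$ coordinates with probability at most $e^{-n/8}$. Also $Y_{\sigma\sigma'}\le1$ and $c_0\le1/8$. Hence $W(A)=4^{-n}\sum_{\sigma,\sigma'}e^{c_0nY_{\sigma\sigma'}}$ satisfies $\mathbb EW(A)\le2e^d+1\le e^{3d}$.

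Now fix the training data. Draw $\sigma$ uniformly, and then draw $\sigma'$ uniformly from its cell. The divergence of this pair from the uniform law on pairs is $H(\Pi)$. Donsker–Varadhan gives
$$c_0n\,\mathbb E_{\sigma,z}\,p(z)^2=c_0n\,\mathbb E_{\sigma,\sigma'}Y_{\sigma\sigma'}\le H(\Pi)+\ln W(A).$$
Take expectations and apply Jensen's inequality. ∎

The second lemma lets us use the same $B$ in every round. Step 2 of the algorithm makes sense for a sequence $B$ of any length, and does not depend on its order.

**Lemma B.4.** *Fix $A$, $\sigma$ and an example $z$. The entry time of $z$ is the same whether Step 2 uses $B$ or $B$ with $z$ appended. If this time is $i$, then $U_0,\dots,U_{i-1}$ and $R_1,\dots,R_i$ also agree in the two runs.*

*Proof.* If the runs agree on $U_0,\dots,U_{j-1}$, then they agree on $R_1,\dots,R_j$. If moreover $z\notin R_j$, the appended example plays no role in round $j$, so they agree on $U_j$. The claim follows by induction. ∎

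*Proof of Lemma B.1.* For the first claim, consider all lengths $0,\dots,n$ of the i.i.d. sequence $B$ together. Let $\eta_i$ be the largest value of $3+\mathbb EH(\Pi_i)/d$ over these lengths, so $\eta_0=3$. By Lemma B.3, it suffices to show $\eta_i\le C2^i$.

By Lemma B.4, a given member of $B$ lies in $R_i$ exactly when it has entry time $i$ in the run without it. In that run it is an independent test example. Markov's inequality and Lemma B.3 therefore give
$$\mathbb E|B\cap R_i|\le\frac{\eta_{i-1}d}{c_0\theta_i^2}.$$
By (2), the cell $U_{i-1}$ splits into at most $(e(1+|B\cap R_i|/d))^d$ parts. The chain rule for entropy and Jensen's inequality yield
$$\eta_i\le\eta_{i-1}+1+\ln\Big(1+\frac{\eta_{i-1}}{c_0\theta_i^2}\Big)\le\frac32\eta_{i-1}+C2^i,$$
where we used $\ln x\le x/2$. Hence $\eta_i\le C2^i$.

For the second claim, let $B'$ be $B$ with $z$ appended. By exchangeability, we may regard the test example as a uniformly chosen member $b$ of $B'$, with Step 2 run on the other $n$ members. Run Step 2 also on all of $B'$, and condition on $A$, $B'$ and the cell $U_{i-1}$ of this full run. This fixes $R_i$, and $\sigma$ is uniform on $U_{i-1}$.

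Let $Y$ be the pattern of $F_\sigma$ on $B'\cap R_i$. By Lemma B.4, the example $b$ has entry time $i$ in the run without it exactly when $b\in R_i$. In that case the run without $b$ has the same $U_{i-1}$ and $R_i$. Its value of $p_i(b)$ is therefore the conditional probability that $Y_b=1$ given the other coordinates of $Y$. Lemma A.2 bounds the expected sum of $\min\{p_i(b),1-p_i(b)\}$ over these $b$ by $d$. Dividing by $n+1$ completes the proof. ∎

## C From Expectation to High Probability

**Lemma C.1.** *There is a universal integer $C_1\ge3$ with the following property. For every $\alpha\in(0,1/2]$ and $u\ge d/\alpha$, there is a learner $\mathcal R_u$, defined on all inputs, which given $m\ge1$ examples from a realizable distribution has $\alpha$-error at most $C_1u/m$ with probability at least $1-3e^{-u}$.*

*Proof.* We may assume $m\ge3$. Put $n=\lfloor m/3\rfloor$. For a sequence $S$ of length $t\ge1$, the *resampled learner* draws $t$ examples from $S$ with replacement and runs the learner of Theorem 1.5. Let $f(S,z)$ be the probability that its committee $Q$ has $\mathrm{avg}(Q)(z)\ge\alpha$. This function is symmetric in $S$.

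Let $S'=(z_1,\dots,z_{t+1})$ be labeled by $h^*$, and apply Theorem 1.5 to $t$ draws from the uniform distribution on $S'$. A given index $i$ is never drawn with probability at least $1/e$. Conditioned on this, the run is that of the resampled learner on $S'_{-i}$, the sequence with $z_i$ removed. Consequently,
$$\sum_{i=1}^{t+1}f(S'_{-i},z_i)\le\beta,\qquad\text{where }\beta=Cd/\alpha.\tag{7}$$

Now draw $z_1,\dots,z_{2n}$ from $\mathcal D$. For $n\le t<2n$, put
$$X_t=f((z_1,\dots,z_t),z_{t+1}),\qquad\mu_t=\mathbb E[X_t\mid z_1,\dots,z_t].$$
Condition on the multiset $\{z_1,\dots,z_{t+1}\}$ and on all later examples. This determines $X_{t'}$ for $t'>t$, and by (7) the conditional mean of $X_t$ is at most $\beta/n$. Using $e^x\le1+2x$ successively for $t=n,n+1,\dots$, we obtain $\mathbb E\exp(\sum_tX_t)\le e^{2\beta}$.

Conditioning on the past instead, and using $e^{-x}\le1-x/2$, gives $\mathbb E\exp(\sum_t(\mu_t/2-X_t))\le1$. By Cauchy–Schwarz, $\mathbb E\exp(\sum_t\mu_t/4)\le e^\beta$. Except with probability $e^{-u}$, we thus have
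$$\frac1n\sum_t\mu_t\le\frac{4(\beta+u)}n.$$

The left side is the expected $\alpha$-error of the resampled learner on a prefix of uniformly random length $t\in\{n,\dots,2n-1\}$. Generate $\lceil u\rceil$ such committees independently. By Markov's inequality, one of them has $\alpha$-error at most $4e(\beta+u)/n$, except with probability $e^{-u}$.

Return the committee with the least empirical $\alpha$-error on $n$ fresh examples. Apply (3) with parameter $3u$, using its second inequality for every candidate and its first for the best one. These fail with total probability at most $(u+2)e^{-3u}\le e^{-u}$. Otherwise the returned committee has $\alpha$-error $O((\beta+u)/n)=O(u/m)$. ∎

## D Augmentation to the Agnostic Setting

We prove Theorem 1.3 with a learner that uses $O(m)$ examples. Rescaling $m$ then changes only the constants. Put
$$\kappa=\lceil d/\alpha+\ln(100/\delta)\rceil,\qquad\varepsilon=\kappa/m.$$
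We begin with the case where an upper bound on $\tau$ is available.

**Lemma D.1.** *Let $J\ge1$ be an integer with $4^J\varepsilon\le1/8$. There is a learner using $O(m)$ examples which, whenever $\tau\le4^J\varepsilon$, has $\alpha$-error at most $\tau+C2^J\varepsilon$ with probability at least $1-11e^{-\kappa}$.*

*Proof.* Let $C_2=128C_1$, and let $r_j=4^J2^{-j}\varepsilon$ for $0\le j\le J$. For $1\le j\le J$, set
$$u_j=j\kappa,\qquad k_j=C_2u_j,\qquad\ell_j=\Big\lfloor\frac1{16r_j}\Big\rfloor\ge\frac1{32r_j}.$$
Draw independent blocks $T_1,\dots,T_J$, where $T_j$ consists of $2k_j$ chunks of $\ell_j$ examples each. Their total size is at most
$$\sum_{j}\frac{k_j}{8r_j}=\frac{C_2m}{8\cdot4^J}\sum_jj2^j\le\frac{C_2m}8.$$

**The candidates.** We build a tree of depth at most $J$. Each non-root node $v$ carries a committee $Q_v$ and the set $G_v=\{z:\mathrm{avg}(Q_v)(z)\ge\alpha\}$. The root carries the empty set.

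A node $v$ at depth $j-1$ has children if and only if $|T_j\cap G_v|\le2^jk_j$. It then has one child for each pair consisting of

- a choice of $k_j$ chunks of $T_j$, and
- a pattern induced on $T_j\cap G_v$ by an error set of $\mathcal H$.

To obtain the child's committee, delete from $T_j$ the chosen chunks and the examples that the pattern marks as errors. Then run $\mathcal R_{u_j}$ on the rest with fresh randomness.

By (2) and $jd\le k_j$, the logarithm of the number of children is at most
$$k_j\ln4+d\ln\big(e(1+2^jk_j/d)\big)\le5k_j.$$
Hence there are at most $\exp(5C_2j^2\kappa)$ nodes at depth $j$.

**A good path.** We find a path from the root whose sets $G_0=\emptyset,G_1,\dots$ approximate $F^*$. Suppose that
$$\mathcal D(G_{j-1}\setminus F^*)\le r_{j-1}\quad\text{and}\quad\mathcal D(F^*\setminus G_{j-1})\le r_{j-1}.\tag{8}$$
This holds for $j=1$, since $\tau\le r_0$. The block $T_j$ is independent of $G_{j-1}$. The expected numbers of its examples in $F^*\setminus G_{j-1}$, in $F^*$, and in $G_{j-1}$ are at most $k_j/4$, $k_j\ell_j/4$, and $2^jk_j/4$, respectively. The last bound uses $\mathcal D(G_{j-1})\le2r_0$. By (3), except with probability $3e^{-u_j}$, the actual numbers are at most
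$$k_j,\qquad\tfrac34k_j\ell_j,\qquad2^jk_j.$$

The current node then has children. Take the first choice of $k_j$ chunks that covers $T_j\cap(F^*\setminus G_{j-1})$, together with the pattern of $F^*$. The surviving examples are exactly those outside $F^*$ in the other chunks. There are at least $k_j\ell_j/4\ge C_1u_j/r_j$ of them.

Which positions survive depends only on the positions and values of the examples in $T_j\cap F^*$. Given these, the survivors are i.i.d. from $\mathcal D$ conditioned on the complement of $F^*$, which is a realizable distribution. The run of $\mathcal R_{u_j}$ on them is well defined whether or not the third count is small, so we need not condition on that event. Lemma C.1 gives $\mathcal D(G_j\setminus F^*)\le r_j$, except with probability $3e^{-u_j}$.

Stop if $j=J$ or $\mathcal D(F^*\setminus G_j)>r_j$. Otherwise (8) holds for the next round. The total failure probability is at most $\sum_j6e^{-j\kappa}\le7e^{-\kappa}$.

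Let $s$ be the stopping depth. If $\mathcal D(F^*\setminus G_s)>r_s$, then $\mathcal D(G_s)<\tau$. Otherwise $s=J$. In either case, with $\gamma=\max\{0,\tau-\mathcal D(G_s)\}$,
$$\mathcal D(G_s)+\gamma\le\tau+r_J=\tau+2^J\varepsilon.\tag{9}$$
For $j<s$ we have $\mathcal D(G_j\triangle F^*)\le2r_j$. At the last node,
$$\mathcal D(G_s\triangle F^*)=2\,\mathcal D(G_s\setminus F^*)+\tau-\mathcal D(G_s)\le2r_s+\gamma.$$
Therefore
$$\mathcal D(G_j\triangle G_{j-1})\le6r_j+\gamma\,\mathbf 1\{j=s\}\qquad(1\le j\le s).\tag{10}$$

**Selecting a node.** Let $\widehat{\mathbb E}$ average over $m$ fresh examples. Put $\lambda_j=2^{j/2-J-2}\le1/4$ and $w_j=6C_2j^2\kappa$. For a node $v$ at depth $j$ with parent $v'$, let $X_v=\mathbf 1_{G_v}-\mathbf 1_{G_{v'}}$, and give the edge into $v$ the cost
$$\widehat{\mathbb E}[X_v+\lambda_jX_v^2]+\frac{w_j}{\lambda_jm}.$$
The *score* of a node is the total cost of its path from the root. The learner returns the committee at a non-root node of least score.

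Condition on the tree, and apply (4) with $u=w_j$ to every edge into depth $j$. By the node count above, the total failure probability is at most $\sum_je^{-j\kappa}\le2e^{-\kappa}$. Summing along paths shows that $\mathcal D(G_v)$ is at most the score of $v$, for every $v$.

Next apply (5), again with $u=w_j$, to the edges of the good path. Except with probability $2e^{-\kappa}$, inequality (10) bounds the score of its last node by
$$\mathcal D(G_s)+3\lambda_s\gamma+\sum_{j=1}^s\Big(18\lambda_jr_j+\frac{2w_j}{\lambda_jm}\Big)\le\mathcal D(G_s)+\gamma+C2^J\varepsilon\sum_{j\ge1}j^22^{-j/2}.$$
The series converges, so (9) completes the proof. ∎

We now remove the need to know $J$.

**Lemma D.2.** *Let $\varepsilon\le1/32$. There is a learner using $O(m)$ examples which, whenever $\tau\le1/32$, has $\alpha$-error at most $\tau+C(\sqrt{\tau\varepsilon}+\varepsilon)$ with probability at least $1-14e^{-\kappa}$.*

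*Proof.* Run Lemma D.1 for every admissible $J$, reusing the same examples. Let $L_J$ be the $\alpha$-error of the resulting committee, and let $\widehat L_J$ be its empirical $\alpha$-error on $m$ fresh examples. With $\xi_J=2^{-J-1}$, return the committee that minimizes
$$s_J=(1+\xi_J)\widehat L_J+2^{J+1}\varepsilon.$$

Let $I\ge1$ be the least integer with $\tau\le4^I\varepsilon$. Then $4^I\varepsilon\le4\max\{\tau,\varepsilon\}\le1/8$, so $I$ is admissible. Except with probability $11e^{-\kappa}$, we have $L_I\le\tau+C2^I\varepsilon$.

For each $J$, apply (4) with $\lambda=\xi_{\min\{I,J\}}$ and $u=\kappa(1+|J-I|)$. The failure probabilities sum to at most $2e^{-\kappa}$. Since $1+k\le2^k$ for integers $k\ge0$, we obtain
$$L_J\le(1+\xi_I)s_J\quad\text{for }J\ge I,\qquad L_J\le s_J+2^{I+1}\varepsilon\quad\text{for }J<I.$$
By (5), except with probability $e^{-\kappa}$, we also have $s_I\le(1+3\xi_I)L_I+2^{I+2}\varepsilon$.

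The selected index has $s_J\le s_I$, and $\xi_I\tau\le2^I\varepsilon$. Its $\alpha$-error is therefore at most $\tau+C2^I\varepsilon$. Finally, $2^I\varepsilon\le2(\sqrt{\tau\varepsilon}+\varepsilon)$. ∎

*Proof of Theorem 1.3.* Form one candidate by running ERM on $m$ examples. If $\varepsilon\le1/32$, form a second by Lemma D.2. We claim that the better candidate has $\alpha$-error $a\le\tau+C\Gamma$, except with probability $\delta/2$.

If $\psi=\ln(e/\rho)$ or $\tau>1/32$, then $\ln(e/\rho)=O(\psi)$, and the claim follows from Lemma A.3. Otherwise $\psi=1/\alpha$, so $\kappa=O(d\psi+\ln(1/\delta))$. The claim is then trivial if $\varepsilon>1/32$, and follows from Lemma D.2 if $\varepsilon\le1/32$.

Return the candidate with the smaller empirical $\alpha$-error on $m$ fresh examples. Let $u=\ln(6/\delta)$ and $\lambda=\min\{1/4,\sqrt{u/(am)}\}$. Apply (4) to both candidates and (5) to the better one. Except with probability $\delta/2$, the returned committee has $\alpha$-error at most
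$$(1+3\lambda)a+\frac{2u}{\lambda m}\le a+C\Big(\sqrt{\frac{au}m}+\frac um\Big)\le\tau+C\Gamma.\qquad∎$$

## E Lower Bounds

*Proof of Theorem 1.4.* We give one construction for the terms involving $d\psi$ and one for those involving $\ln(1/\delta)$. The theorem follows by using whichever gives the larger bound.

**The class.** Let
$$L=\Big\lfloor\min\Big\{\frac1{2\alpha},\ \log_2\frac1{8\rho}\Big\}\Big\rfloor.$$
Our assumptions give $L\ge1$ and $L\ge\psi/8$. The domain consists of the non-root nodes of $d$ complete binary trees of depth $L$, and one extra point. A hypothesis chooses a root-to-leaf path in each tree. It predicts $-1$ on these paths and $+1$ elsewhere.

No two nodes of one tree are shattered. If they are incomparable, no path contains both. Otherwise, every path containing the lower node contains the upper one. The VC dimension is thus at most $d$.

**The distributions.** All true labels are $+1$. Put
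$$w=\frac{\tau}{dL},\qquad\Delta=\max\Big\{\sqrt{\frac w{40m}},\ \frac1{40m}\Big\}.$$
For a tuple $\pi$ of paths, one per tree, let $\mathcal D_\pi$ give mass $w$ to each node on $\pi$ and mass $w+\Delta$ to every other node. The extra point receives the remainder. Let $\mathcal D_0$ instead give mass $w+\Delta$ to every node.

We have $d(w+\Delta)\le2\rho$, so the nodes have total mass at most $2^{L+2}\rho\le1/2$. The best-in-class error under $\mathcal D_\pi$ is $dLw=\tau$. Bounding KL divergence by $\chi^2$ divergence, and using $dL(w+\Delta)\le1/2$, we get
$$\mathrm{KL}(\mathcal D_\pi^m\|\mathcal D_0^m)\le m\Big(\frac{dL\Delta^2}{w+\Delta}+2(dL\Delta)^2\Big)\le\frac{2mdL\Delta^2}{w+\Delta}\le\frac{dL}{20}.\tag{11}$$

**From committees to paths.** Fix a committee $Q$ and a tree $t$. The *flow* of a node is the fraction of voters whose path contains it. The root has flow $1$, and the flow of an internal node is the sum of its children's flows. Call a non-root node *heavy* if its flow is at least $\alpha$. Then $\mathcal L^\alpha_{\mathcal D_\pi}(Q)$ is the total mass of the heavy nodes in all trees.

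If the tree has a heavy leaf, let $\widehat\pi_t$ be the path to one such leaf. Otherwise let $\widehat\pi_t$ be the leftmost path. Let $O_t$ count the non-root nodes shared by $\widehat\pi_t$ and $\pi_t$. We claim that the tree has at least $L$ heavy nodes, of which at least $L-O_t$ lie off $\pi_t$.

If there is a heavy leaf, all $L$ non-root nodes of $\widehat\pi_t$ are heavy, and the claim is immediate. Suppose instead that there are $s$ heavy nodes and none is a leaf. Together with the root they form a subtree of $s+1$ internal nodes, which has $s+2$ children outside it. The flows of these children are below $\alpha$ and sum to $1$. Hence $s+2>1/\alpha\ge2L$, so $s\ge2L-1$. At most $L-1$ heavy nodes lie on $\pi_t$, so at least $L$ lie off it. This proves the claim.

Writing $O=\sum_tO_t$, we conclude that
$$\mathcal L^\alpha_{\mathcal D_\pi}(Q)\ge\tau+\Delta(dL-O).\tag{12}$$

**Bounding the overlap.** Choose $\pi$ uniformly. If the learner's sample came from $\mathcal D_0$, its output would be independent of $\pi$. Given that output, the $O_t$ would be independent, with $\Pr[O_t\ge j]=2^{-j}$ for $j\le L$. In that experiment,
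$$\mathbb E\,2^O=(1+L/2)^d\le(3/2)^{dL}.$$
When the sample comes from $\mathcal D_\pi$, Donsker–Varadhan and (11) therefore give
$$\mathbb E\,O\le\frac{1/20+\ln(3/2)}{\ln2}\,dL\le\frac23dL.$$
By Markov's inequality, $O<\frac56dL$ with probability at least $1/5$. The same is then true for some fixed $\pi$. On this event, the excess in (12) is at least
$$\frac{dL\Delta}6=\Omega\Big(\sqrt{\frac{\tau d\psi}m}+\frac{d\psi}m\Big).$$

**The confidence term.** Use one tree of depth one and the extra point. Put $\eta=\ln(1/\delta)/(8m)\le1/8$. Give one leaf mass $\tau$ and the other mass $(\sqrt\tau+\sqrt\eta)^2$. The two choices of the lighter leaf yield distributions with best-in-class error $\tau$ and Hellinger affinity $1-\eta$.

By Le Cam's inequality, every test between them based on $m$ examples errs, under one of the two, with probability at least
$$\tfrac14(1-\eta)^{2m}\ge\tfrac14e^{-4\eta m}=\tfrac14\sqrt\delta\ge\delta.$$
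Every committee has a leaf with flow at least $1/2\ge\alpha$. Regard this leaf as a guess of the lighter one. When the guess is wrong, the $\alpha$-error is at least $\tau+2\sqrt{\tau\eta}+\eta$, as required. ∎

*Proof of Corollary 1.6.* Suppose that such a constant $C$ exists. Since $\mathcal L^\alpha_{\mathcal D}$ is nonincreasing in $\alpha$, the bound holds for all $\alpha\in(0,1]$ with $2C$ in place of $C$. A uniformly random member of $Q$ has mean error $\int_0^1\mathcal L^\alpha_{\mathcal D}(Q)\,d\alpha$. Bound the integrand by $1$ for $\alpha<d/m$. Returning this random member then gives a proper learner with expected excess error at most
$$4C\sqrt{\frac{\tau d}m}+\frac dm\Big(1+2C\ln\frac md\Big).$$

Let $d/m\le\tau\le1/16$. Apply Theorem 1.4 to this learner, with $\delta=1/16$ and with $\alpha$ small enough that $\psi=\ln(e/\tau)$. The excess error of a proper learner is never negative, so on some distribution its expectation is $\Omega(\sqrt{\tau d\ln(e/\tau)/m})$. Taking $\tau$ small in terms of $C$, and then $m$ large, gives a contradiction. ∎
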